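# Acceleration and Its Limits for Heavy-Ball with Fixed Matrix Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy learned optimizer of Fahy, Golbabaee and Ehrhardt ends by running the heavy-ball method with a fixed matrix step $G$ and a fixed matrix momentum $H$. On unseen functions with condition number $\kappa$, its guarantee is $O(\kappa)$ iterations per digit of accuracy. We ask how far any choice of the two matrices can improve this, in the worst case over objectives and initial states.

Consider $L$-smooth functions on $\mathbb R^n$ whose curvature is bounded below by a known matrix with $k$ eigenvalues in $[L/4,L/2]$ and $n-k$ eigenvalues $L/\kappa$. Call a pair $(G,H)$ safe if it drives the gradient to zero on every convex $L$-smooth function with a minimizer. For $1\le k<n$ we construct a safe pair that needs $O(\kappa^{1-1/\lceil n/k\rceil})$ iterations per digit. This is optimal, up to an absolute constant, among pairs with symmetric positive definite $G$. When $k$ divides $n$, it is optimal among all safe pairs, up to a constant depending on $n$. The reason is that safety bounds the determinant of $L(I-H)^{-1}G$, although it does not bound its norm.

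Arbitrary pairs need $\Omega(\kappa^{1-4k/n})$ iterations per digit, which for $k=0$ extends the non-acceleration theorem of Goujaud, Taylor and Dieuleveut from scalars to matrices. Scalar, pointwise and periodic convolutional pairs need $\Omega(\kappa)$ for every $k<n$, as do pairs that also converge on nonconvex $L$-smooth functions.

## 1. Introduction

Variational reconstruction in a linear inverse problem requires solving

$$\min_{x\in\mathbb R^n}\Big\{f(x)=\tfrac12\|Ax-y\|^2+\mathcal S(x)\Big\}.\tag{1.1}$$

Suppose that $f$ is $L$-smooth and the regularizer $\mathcal S$ is $\mu$-strongly convex. All such objectives with the same forward operator share the curvature lower bound $Q=A^\top A+\mu I$. They form the class

$$\mathcal F_{L,Q}=\big\{f:\ f\text{ is $L$-smooth and } f-\tfrac12\langle\cdot,Q\,\cdot\rangle\text{ is convex}\big\}.$$

An algorithm designed or trained for this operator may depend on $Q$ in any way.

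**Heavy-ball with fixed matrices.** Fahy, Golbabaee and Ehrhardt [2] learn a matrix step and a matrix momentum for finitely many iterations, and then reuse the last pair indefinitely. The asymptotic behavior of their method is therefore that of

$$x^{t+1}=x^t-G\nabla f(x^t)+H(x^t-x^{t-1}).\tag{1.2}$$

They prove convergence on unseen functions by keeping $(G,H)$ close to gradient descent. The resulting linear rate costs $O(\kappa)$ iterations per digit, where $\kappa=L/\mu$. We study how much of this cost is forced by the form of (1.2).

**A model case.** Our theorems allow general spectra, but are easiest to read when

$$Q\text{ has $k$ eigenvalues in }[L/4,L/2]\text{ and $n-k\geq1$ eigenvalues equal to }L/\kappa,\qquad \kappa\ge4.\tag{1.3}$$

Inpainting and subsampled Fourier imaging with $k$ measurements have this form.

### 1.1. Existing works

Polyak's scalar heavy-ball method [17] needs $O(\sqrt\kappa)$ iterations per digit on quadratics. Nesterov's method [15], which is not of the form (1.2), achieves this on all smooth strongly convex functions. For heavy-ball on that larger class, [4] gives unaccelerated guarantees, and [10] shows that Polyak's tuning can cycle.

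The closest result to ours is due to Goujaud, Taylor and Dieuleveut [5]: every scalar tuning needs $\Omega(\kappa)$ iterations per digit. This has since been proved in dimension one [3, 11], and Hernanz [7] identifies the best scalar rate as $1-(8+o(1))/\kappa$ in dimension at least two. Iteration-dependent scalar parameters are studied in [6, 14].

Lower bounds that allow matrix coefficients appear in [1]. They use quadratics only, so for (1.2) they cannot exceed $\sqrt\kappa$. We know of no earlier result that either establishes or excludes a better condition-number exponent for matrix pairs on nonquadratic objectives.

We borrow several ideas.

- Sinusoidal cycles come from [5], and the phase shift that separates their nodes comes from [3, 11].
- Conformal mapping of a stability range is the gain-margin method of robust control, applied to heavy-ball in [19].
- Mixing modes with different momenta to damp oscillations underlies [12, 13], where extra state or extra gradient terms are added.
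- A velocity–gradient cross term in a Lyapunov function appears in [16].
- Trading speed between stiff and flat directions is known for nonreversible linear diffusions [9]. There the optimum is the arithmetic mean of the spectrum, whereas here the geometric mean appears.

### 1.2. Contributions and Outline

Call a pair *safe* if $\nabla f(x^t)\to0$ for every convex $L$-smooth $f$ with a minimizer and every initial state. Below, *cost* means the worst-case asymptotic number of iterations per digit on $\mathcal F_{L,Q}$ in the model case (1.3). We write $q=\lceil n/k\rceil$.

- For $k\geq 1$, an explicit safe pair with symmetric positive definite $G$ has cost $O(\kappa^{1-1/q})$: Section 4.
- Every pair with symmetric positive definite $G$ has cost $\Omega(\kappa^{1-1/q})$. The constants in both bounds are absolute: Section 5.1.
- Every safe pair satisfies $|\det(L(I-H)^{-1}G)|\le C_n$. Hence its cost is at least $c_n\kappa^{1-k/n}$, which matches the construction when $k$ divides $n$. For fixed $n$ and $k$, safe pairs can reach Nesterov's order $\sqrt\kappa$ if and only if $k\ge n/2$: Section 5.2.
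- Every pair, safe or not, has cost $\Omega(\kappa^{1-4k/n})$ with an absolute constant: Section 5.3.
- The scalar, pointwise and periodic convolutional parametrizations of [2] have cost $\Omega(\kappa)$. So does every pair with the nonconvex guarantee of [2]: Section 6.

## 2. Notation

We write $\mathcal F_L$ for the $L$-smooth functions that have a minimizer. Replacing $(f,G)$ by $(f/L,LG)$ leaves (1.2) unchanged, so **from now on $L=1$**.

The symbols $c,C$ denote positive absolute constants, while $c_n,C_n$ depend only on $n$. Their values may change between occurrences.

The relations $\succ$ and $\succeq$ are used only for real symmetric matrices, and $\|u\|_S^2=\langle u,Su\rangle$. The eigenvalues of $Q\succ0$ are $\lambda_1\ge\dots\ge\lambda_n$. For a subspace $V$, the compression $X_V:V\to V$ is $X$ followed by orthogonal projection onto $V$. Matrix norms are operator norms, and $\top$ denotes transposition without conjugation.

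We use one interpolation theorem. Finitely many triples $(y_i,g_i,\psi_i)$ are the points, gradients and values of an $\eta$-smooth function $\psi$ if and only if, for all $i,j$,

$$\big|\psi_i-\psi_j-\tfrac12\langle g_i+g_j,y_i-y_j\rangle\big|\le\frac\eta4\|y_i-y_j\|^2-\frac1{4\eta}\|g_i-g_j\|^2.\tag{2.1}$$

This is [18, Theorem 4] applied to the convex $2\eta$-smooth function $\psi+\frac\eta2\|\cdot\|^2$.

## 3. Heavy-ball with fixed matrices

### 3.1. Safety and speed

**Definition 3.1.** A pair of real matrices $(G,H)$ is *safe* if (1.2) gives $\nabla f(x^t)\to0$ for every convex $f\in\mathcal F_1$ and every $(x^{-1},x^0)$. It has *speed* $r\in(0,1)$ on a class of strongly convex functions if

$$\limsup_{t\to\infty}\|x^t-x^*\|^{1/t}\le1-r$$

for every function in the class and every $(x^{-1},x^0)$.

Speed $r$ corresponds to a cost of order $1/r$. Arbitrary initial states are the convention of [5]. The Lyapunov argument of [2] also applies from any state.

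If $Gg=0$ for some $g\neq0$, then on a strongly convex quadratic the point with gradient $g$ is a fixed point. Thus $G$ is invertible whenever the pair is safe or has positive speed on such a quadratic. Define the *mass* and *damping*

$$M=G^{-1},\qquad D=G^{-1}(I-H).$$

With $p^t=x^t-x^{t-1}$, the iteration becomes

$$M(p^{t+1}-p^t)+Dp^t+\nabla f(x^t)=0.\tag{3.1}$$

When it exists, $D^{-1}=(I-H)^{-1}G$ is called the *effective step*. Put

$$\Lambda(z)=(z-2+z^{-1})M+(1-z^{-1})D,\qquad K(z)=\Lambda(z)^{-1}=\frac z{z-1}(zI-H)^{-1}G.$$

For $v\in\mathbb C^n$, the sequence $x^t=\operatorname{Re}(z^tv)$ solves (3.1) exactly when $\nabla f(x^t)=-\operatorname{Re}(z^t\Lambda(z)v)$. On the unit circle, $z-2+z^{-1}=-|z-1|^2$. For $z=e^{2\pi i/N}$ with $N\ge2$, we have $4/N\le|z-1|\le2\pi/N$.

### 3.2. Constraints from quadratic objectives

**Lemma 3.2.**

(a) If $(G,H)$ has speed $r$ on $\frac12\|x\|_S^2$, where $S\succ0$, then $\Lambda(z)+S$ is invertible for $|z|>1-r$.

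(b) If $(G,H)$ is safe, the eigenvalues of $H$ lie in the closed unit disc. Moreover, for $|z|>1$ and every real matrix $U$ with $\|U\|\le1$, the matrix $U^\top K(z)U$ has no eigenvalue in $(-\infty,-1]$.

*Proof.* If $(\Lambda(z)+S)v=0$, then the real and imaginary parts of $z^tv$ are trajectories for $\frac12\|x\|_S^2$. This proves (a).

For (b), take $S=\lambda I$ with $0<\lambda\le1$. All roots of the monic polynomial $\det((z-1)(zI-H)+\lambda zG)$ lie in the open unit disc. Letting $\lambda\to0$ gives the first claim.

Now suppose $U^\top K(z)Ua=-a/\lambda$ with $a\ne0$ and $0<\lambda\le1$. Put $v=K(z)Ua$ and $S=\lambda UU^\top$. Then $(\Lambda(z)+S)v=0$ and $Sv=-Ua\ne0$. The gradients $z^tSv$ do not tend to zero, contradicting safety. ∎

The next lemma shows that a fast pair has little mass and damping in flat directions. It needs no symmetry.

**Lemma 3.3.** There is an absolute constant $C_0\ge1$ with the following properties.

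(a) If $(G,H)$ has speed $r$ on all quadratics with Hessian $Q\preceq S\preceq2Q$, then

$$\|Q^{-1/2}DQ^{-1/2}\|\le C_0/r,\qquad\|Q^{-1/2}MQ^{-1/2}\|\le C_0/r^2.$$

(b) If it has positive speed on all quadratics with Hessian $\frac12I\preceq S\preceq I$, then $\|G\|\le C_0$.

*Proof.* Let $R$ be a holomorphic matrix function on the unit disc with $R(0)=aI$, where $a\in\{0,\frac13\}$. Assume that $I+\Delta R(u)$ is invertible for every real symmetric $\Delta$ with $\|\Delta\|\le1$. We first show that

$$\|R(u)-aI\|\le\tfrac16\qquad\text{for }|u|\le c.\tag{3.2}$$

Let $U$ have one or two real orthonormal columns. Taking $\Delta=\lambda UU^\top$ with $\lambda\in[-1,1]$ shows that the eigenvalues of $U^\top RU$ lie in $\mathbb C\setminus\{x\in\mathbb R:|x|\ge1\}$.

Let $h$ map this domain conformally onto the unit disc, with $h(a)=0$. The trace and determinant of $h(U^\top R(u)U)$ are holomorphic, are bounded by $2$, and vanish at $0$. By the Schwarz lemma both have modulus at most $2|u|$. Hence, for $|u|\le c$, the eigenvalues of $U^\top(R-aI)U$ have modulus at most $\epsilon=1/100$.

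Write $R-aI=P_s+P_a$ with $P_s^\top=P_s$ and $P_a^\top=-P_a$. One-column tests bound the real and imaginary parts of $P_s$ by $\epsilon$, so $\|P_s\|\le2\epsilon$. For $U=[u_1,u_2]$,

$$\det U^\top(R-aI)U=\det U^\top P_sU+(u_1^\top P_au_2)^2.$$

Thus $|u_1^\top P_au_2|\le\sqrt5\,\epsilon$, and so $\|P_a\|\le2\sqrt5\,\epsilon$. This proves (3.2).

For (a), write $\hat X=Q^{-1/2}XQ^{-1/2}$. By Lemma 3.2(a), the estimate (3.2) applies to $R(u)=(2\hat\Lambda(1+ru)+3I)^{-1}$. It gives $\|R^{-1}\|\le6$, and so $\|\hat\Lambda(z)\|\le5$ for $|z-1|\le cr$. Now apply Cauchy's estimates to

$$z\hat\Lambda(z)=(z-1)\hat D+(z-1)^2\hat M.$$

For (b), apply (3.2) and Cauchy's estimate to $R(u)=(4\Lambda(1/u)+3I)^{-1}=\frac u4G+O(u^2)$. ∎

### 3.3. Constraints from cycles

A nonquadratic objective can turn an approximate periodic solution into an exact one.

**Lemma 3.4.** Let $z\ne1$ satisfy $z^N=1$. Let $\eta>0$ and $v,e\in\mathbb C^m$, with $v\ne0$ and $3N\|e\|\le\eta\|v\|$. Then there are a unimodular $\zeta$ and an $\eta$-smooth $\psi:\mathbb R^m\to\mathbb R$ such that $y^t=\operatorname{Re}(\zeta z^tv)$ is nonconstant and

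$$\nabla\psi(y^t)=\operatorname{Re}(\zeta z^te)\qquad\text{for all }t.$$

In particular, suppose also that $m=n$ and

$$-\Lambda(z)v=Sv+e,\qquad Q+\eta I\preceq S\preceq(1-\eta)I.$$

Then $(G,H)$ has no positive speed on $\mathcal F_{1,Q}$.

The first statement is proved in Appendix A. The second follows because $y^t$ is a periodic trajectory for $\frac12\|x\|_S^2+\psi(x)\in\mathcal F_{1,Q}$.

## 4. Convergence results

For scalar parameters, safety forces a bounded effective step. We now construct safe matrix pairs whose effective step has arbitrarily large norm. Informally, the eigenvectors of $H$ are chosen nearly parallel, so that a mode with little momentum damps the oscillations of a mode with more.

### 4.1. A family of safe pairs

**Lemma 4.1.** Let $M\succeq900I$, and let $F$ satisfy $\|M^{1/2}(F-I)M^{-1/2}\|\le\frac12$. Set

$$D=\tfrac94(FF^\top)^{-1},\qquad G=M^{-1},\qquad H=I-GD.$$

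Then $(G,H)$ is safe. If $0<\rho\le1/\|M\|$ and $\rho D\preceq Q$, then the pair has speed $\rho/20$ on $\mathcal F_{1,Q}$. On that class, when $x^{-1}=x^0$,

$$f(x^t)-f^*\le3(1+\rho/9)^{-t}\big(f(x^0)-f^*\big).\tag{4.1}$$

*Proof.* Put $Z=\frac32F^{-1}$, so that $D=Z^\top Z$. If $\|X\|\le\frac12$, then

$$\langle y,(I+X)y\rangle-\tfrac23\|(I+X)y\|^2=\tfrac13\|y\|^2-\tfrac13\langle y,Xy\rangle-\tfrac23\|Xy\|^2\ge0,$$

and $\|(I+X)^{-1}\|\le2$. Taking $X=M^{1/2}(F-I)M^{-1/2}$ gives

$$\langle Zu,Mu\rangle\ge\|u\|_M^2,\qquad\|u\|_M\le\|Zu\|_M\le3\|u\|_M.\tag{4.2}$$

Since $\|u\|_D=\|Zu\|$, it follows that

$$M/\|M\|\preceq D\preceq M/100.\tag{4.3}$$

*Safety.* Let $f\in\mathcal F_1$ be convex, with $x^*=0$ and $f^*=0$. Write $g^t=\nabla f(x^t)$ and $a^t=p^{t+1}-p^t$, so that $g^t=-Ma^t-Dp^t$. Define

$$\Gamma_t=f(x^t)+\tfrac12\|p^{t+1}\|_M^2,\qquad\mathcal E_t=\Gamma_t+\langle Zp^{t+1},g^t\rangle.$$

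By (4.3) and $\|g^t\|^2\le2f(x^t)$, we have $|\mathcal E_t-\Gamma_t|\le\Gamma_t/10$.

Fix $t\ge1$ and drop the superscript $t$ from $g,p,a$. Put $\Delta=g^t-g^{t-1}$. Convexity and smoothness give $f(x^t)-f(x^{t-1})\le\langle g,p\rangle-\frac12\|\Delta\|^2$. Hence

$$\Gamma_t-\Gamma_{t-1}\le-\|p\|_D^2+\tfrac12\|a\|_M^2-\tfrac12\|\Delta\|^2.$$

By (4.2) and (4.3), the cross term changes by

$$\langle Za,g\rangle+\langle Zp,\Delta\rangle\le-\|a\|_M^2+\tfrac3{10}\|a\|_M\|p\|_D+\tfrac12\|p\|_D^2+\tfrac12\|\Delta\|^2.$$

Adding these and using Young's inequality,

$$\mathcal E_t-\mathcal E_{t-1}\le-\tfrac13\big(\|p\|_D^2+\|a\|_M^2\big).\tag{4.4}$$

Since $\mathcal E_t\ge0$, both $p^t$ and $a^t$ tend to zero, and therefore so does $g^t$.

*Speed.* Let $f\in\mathcal F_{1,Q}$, and define

$$\mathcal C_t=\langle Mp^{t+1},x^t\rangle+\tfrac12\|x^t\|_D^2,\qquad\Psi_t=\mathcal E_t+\tfrac\rho6\mathcal C_t.$$

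By (3.1) and convexity,

$$\mathcal C_t-\mathcal C_{t-1}=-\langle g,x^t\rangle+\|p\|_M^2-\tfrac12\|p\|_D^2\le-f(x^t)+\|p\|_M^2.$$

Combining this with (4.4) and $\rho M\preceq D$,

$$\Psi_t-\Psi_{t-1}\le-\tfrac\rho6\big(f(x^t)+\|p\|_M^2+\|a\|_M^2\big)\le-\tfrac\rho6\Gamma_t.$$

We have $\rho^2M\preceq\rho D\preceq Q$ and $\frac12\|x\|_Q^2\le f(x)$, so $-\Gamma_t\le\rho\,\mathcal C_t\le2\Gamma_t$. Therefore

$$\tfrac23\Gamma_t\le\Psi_t\le\tfrac32\Gamma_t,\qquad(1+\rho/9)\Psi_t\le\Psi_{t-1}.$$

This gives $f(x^t)\le\frac94(1+\rho/9)^{-t}\Gamma_0$. The speed follows from strong convexity and $(1+\rho/9)^{-1/2}\le1-\rho/20$. If $x^{-1}=x^0$, then $\Gamma_0\le(1+\frac1{900})f(x^0)$, which gives (4.1). ∎

### 4.2. Accelerated rates

**Theorem 4.2 (Acceleration).** Let $0\prec Q\preceq I$, $1\le k<n$ and $q=\lceil n/k\rceil$. Put

$$\rho=\lambda_k^{1/q}\lambda_n^{1-1/q}/14400.$$

There is a safe pair with $G\succ0$ that has speed $\rho/20$ on $\mathcal F_{1,Q}$ and satisfies (4.1).

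*Proof.* Let $\gamma=(\lambda_k/\lambda_n)^{1/q}$, so that $14400\rho=\gamma\lambda_n=\lambda_k/\gamma^{q-1}$. If $\gamma<16$, apply Lemma 4.1 with $F=I$ and $M=900I$.

Suppose $\gamma\ge16$. Split $\mathbb R^n$ into $k$ orthogonal blocks, each of dimension between $1$ and $q$. On a block with orthonormal basis $e_0,\dots,e_{\ell-1}$, and with $e_{-1}=0$, set

$$Me_j=900\gamma^je_j,\qquad Fe_j=e_j+\tfrac12\sqrt\gamma\,e_{j-1}.$$

Then $M^{1/2}(F-I)M^{-1/2}e_j=\frac12e_{j-1}$ and $\rho\|M\|\le1$.

For $y$ in the block and orthogonal to $e_{\ell-1}$,

$$\|F^\top y\|\ge(\tfrac12\sqrt\gamma-1)\|y\|\ge\tfrac14\sqrt\gamma\,\|y\|.$$

By the min–max principle, $D$ has at least $n-k$ eigenvalues at most $36/\gamma\le\lambda_n/\rho$. By (4.3), all its eigenvalues are at most $9\gamma^{q-1}\le\lambda_k/\rho$.

Conjugate $M$ and $F$ by one orthogonal matrix, so that $D$ and $Q$ share an eigenbasis with their eigenvalues in the same order. Then $\rho D\preceq Q$, and Lemma 4.1 applies. ∎

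In a suitably ordered eigenbasis of $Q$, these matrices $G$ and $H$ are block diagonal with blocks of size at most $q$. For inpainting, applying them takes $O(qn)$ operations.

The next result shows that a small determinant is enough for safety.

**Theorem 4.3 (Attainable effective steps).** Every $E\succ0$ with $\det E\le(4/9)^n$ is the effective step of a safe pair.

Moreover, fix $Q_0\succ0$. There is a safe pair that has speed $(\det Q)^{1/n}/45$ on $\mathcal F_{1,Q}$ for $Q=\epsilon Q_0$ and all sufficiently small $\epsilon>0$.

*Proof.* Multiplying $G$ by a number in $(0,1]$ preserves safety, so assume $\det E=(4/9)^n$.

A real matrix $X$ with $|\det X|=1$ can be written as $O_1FO_2$, with $O_1,O_2$ orthogonal and $F$ upper triangular with unit diagonal. This is a case of Horn's theorem [8]. To see it, choose a unit vector $u$ with $\|Xu\|=1$, take $u$ and $Xu$ as first basis vectors, and use induction on the remaining diagonal block.

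Apply this to $X=\frac32E^{1/2}$. In the basis given by $O_1$, we get $E=\frac49FF^\top$. For large $\gamma$, the matrix $M=900\operatorname{diag}(1,\gamma,\dots,\gamma^{n-1})$ satisfies the hypothesis of Lemma 4.1, and $D=E^{-1}$.

For the second claim, normalize $\det Q_0=1$. Take $E=\frac49Q_0^{-1}$ and $\rho=\frac49\epsilon$. Then $\rho D=Q$, and $\rho\le1/\|M\|$ for small $\epsilon$. ∎

## 5. Lower bounds

Sections 5.1 and 5.3 share the following setting.

**Assumption 1.** We have $0\prec Q\preceq\frac12I$ and $0\le k<n$, and $(G,H)$ has speed $r$ on $\mathcal F_{1,Q}$.

Let $V$ be spanned by eigenvectors of $Q$ for $\lambda_{k+1},\dots,\lambda_n$. Put $\mu=\lambda_{k+1}$ and $\delta=C_0\mu/r$. Lemma 3.3 gives

$$\|Q_V\|=\mu\le\delta,\qquad\|D_V\|\le\delta,\qquad\|M_V\|\le\delta/r,\qquad\|M^{-1}\|\le C_0.\tag{5.1}$$

### 5.1. Symmetric steps

The masses in Theorem 4.2 grow geometrically, with at most $k$ at each scale. We show that cycles force this pattern.

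**Theorem 5.1 (Matching bound).** Let Assumption 1 hold, with $G\succ0$ and $H$ arbitrary. If $k\ge1$, then

$$r\le C\lambda_{k+1}^{1-1/q},\qquad q=\lceil n/k\rceil.$$

If $k=0$, then $r\le C\lambda_1$.

*Proof.* By (5.1), the eigenvalues of $M_V$ satisfy $1/C_0\le m_1\le\dots\le m_{n-k}\le\delta/r$. We claim that

$$m_j\le C\delta\,m_{j+k}\qquad\text{whenever }j+k\le n-k.\tag{5.2}$$

Put $N=\max\{2,\lceil4\pi\sqrt{m_{j+k}}\rceil\}$, $z=e^{2\pi i/N}$ and $\sigma=|z-1|^2$. Since $m_{j+k}\ge1/C_0$, we have

$$N\le C\sqrt{m_{j+k}}\le C/r,\qquad c\le\sigma m_{j+k}\le\tfrac14.$$

Let $\mathcal U$ be spanned by eigenvectors of $M_V$ for $m_j,\dots,m_{j+k}$. It has dimension $k+1$. Hence its complexification contains $v\ne0$ for which the $k$ components of $\Lambda(z)v$ in $V^\perp$ vanish.

Let $S$ equal $\sigma M_V$ on $\mathcal U$ and $\frac14I$ on $\mathcal U^\perp$. Then

$$-\Lambda(z)v=(Q+S)v+e,\qquad e=-Qv-(1-z^{-1})D_Vv.$$

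The error satisfies $N\|e\|\le(N\mu+2\pi\delta)\|v\|\le C\delta\|v\|$. With $\eta=\sigma m_j\le\frac14$, we also have $Q+\eta I\preceq Q+S\preceq(1-\eta)I$.

The pair has positive speed, so Lemma 3.4 forces $\eta\le C\delta$. Since $\eta\ge c\,m_j/m_{j+k}$, this proves (5.2).

For $k=0$, (5.2) says that $\delta\ge c$, as required. For $k\ge1$, we have $n-k\ge(q-2)k+1$, so (5.2) can be applied $q-2$ times:

$$1/C_0\le m_1\le(C\delta)^{q-2}\,\delta/r.$$

Substituting $\delta=C_0\mu/r$ gives $r^q\le C^q\mu^{q-1}$. ∎

### 5.2. A determinant bound for all safe pairs

We now drop all structural assumptions on the matrices. Put

$$B=I-H,\qquad W(s)=(sI+B)^{-1}G,$$

so that $K(z)=\frac z{z-1}W(z-1)$. The key estimate says that directions which see only slow modes cannot have a large gain.

**Lemma 5.2.** Let $(G,H)$ be safe and $0<\epsilon\le2$. Let $w,w'$ be real unit vectors such that all poles of $W(s)w$ and of $w'^\top W(s)$ lie in $|s|\le\epsilon$. Then

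$$|w'^\top W(s)w|\le C_n\qquad\text{for }|s|\ge2\epsilon.$$

*Proof.* We use the following compactness argument twice.

Consider a sequence of safe pairs with associated numbers $\epsilon\in(0,2]$ and scalar entries $\phi(s)=a^\top W(s)b$, where $a,b$ are real unit vectors. We suppress the sequence index. Suppose that the poles of $\phi$ lie in $|s|\le\epsilon$ and that

$$\Phi:=\max_{|s|\ge2\epsilon}|\phi(s)|\to\infty.$$

The function $\varphi(u)=\phi(\epsilon u)/\Phi$ is a ratio of real polynomials. We may take the denominator monic of degree $n$ with roots in the closed unit disc. The numerator then has degree below $n$ and modulus at most $3^n$ on $|u|=2$.

Along a subsequence, $\epsilon\to\epsilon_\infty$ and $\varphi\to\varphi_\infty\not\equiv0$ uniformly on $|u|\ge2$. At infinity, $\varphi_\infty(u)\sim\beta u^{-m}$ for some real $\beta\ne0$ and $m\ge1$. Consequently

$$\frac\epsilon\Phi\,a^\top K(1+\epsilon u)\,b\longrightarrow h(u):=\frac{1+\epsilon_\infty u}{u}\,\varphi_\infty(u)\tag{5.3}$$

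locally uniformly on the connected domain

$$\Omega=\{u:\ |u|>2,\ 2\operatorname{Re}u+\epsilon_\infty|u|^2>0\}.$$

On each compact subset of $\Omega$ we eventually have $|1+\epsilon u|>1$, so Lemma 3.2(b) applies there.

The function $h$ is nonconstant. If $\epsilon_\infty>0$, then $\Omega$ contains large circles, on which $h$ has winding number $-m$ about the origin. If $\epsilon_\infty=0$, then $h(u)\sim\beta u^{-m-1}$ on large right half-circles. Following $\arg h$ along these curves gives two facts.

- (i) The function $h$ takes a nonzero imaginary value in $\Omega$.
- (ii) It takes a negative real value in $\Omega$, unless $\epsilon_\infty=0$, $m=1$ and $\beta>0$.

**Step 1: diagonal entries.** We show that $\Phi\to\infty$ is impossible when $a=b$.

By Lemma 3.2(b), the left side of (5.3) omits $(-\infty,-\epsilon/\Phi]$. By Hurwitz's theorem, $h$ takes no negative value. So we are in the exceptional case of (ii).

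Put $\alpha=a^\top Ga$. The coefficient of $u^{-1}$ in $\varphi$ is $\alpha/(\epsilon\Phi)\to\beta>0$. Thus $\alpha>0$ and $\epsilon/\alpha\to0$. Since $|\varphi|\le1$ on $|u|\ge2$, the rest of its Laurent series is $O(|u|^{-2})$ uniformly. Therefore

$$a^\top K(z)a=\frac{\alpha z}{(z-1)^2}\Big(1+O\Big(\frac{\epsilon}{|z-1|}\Big)\Big)\qquad\text{for }|z-1|\ge2\epsilon.\tag{5.4}$$

Lemma 3.2(b) at $z=-2$ shows that eventually $\alpha\le5$.

Choose an integer $N$ between $4\pi/\sqrt\alpha$ and $4\pi/\sqrt\alpha+n+1$ such that $z=e^{2\pi i/N}$ is not an eigenvalue of $H$. Then

$$\lambda:=|z-1|^2/\alpha\in[c_n,\tfrac14],\qquad N^2\epsilon\to0.$$

By (5.4), the scalar $v=-a^\top K(z)a$ equals $\lambda^{-1}(1+O(N\epsilon))$. So $e=1-\lambda v$ satisfies $N|e|\to0$.

Apply Lemma 3.4 in dimension one with $\eta=\lambda/2$, and define

$$f(x)=\tfrac\lambda2\langle a,x\rangle^2+\psi(\langle a,x\rangle).$$

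This function is convex and $1$-smooth, and it has a minimizer. Along $x^t=-\operatorname{Re}(\zeta z^tK(z)a)$ its gradient is $\operatorname{Re}(\zeta z^t)\,a$. Thus $x^t$ is a trajectory whose gradients are periodic and not all zero. This contradicts safety.

**Step 2: the entry $w'^\top Ww$.** Suppose $\Phi\to\infty$ with $a=w'$ and $b=w$. Write $\tilde K(u)=\frac\epsilon\Phi K(1+\epsilon u)$.

Step 1 applies to both $w^\top Ww$ and $w'^\top Ww'$. Hence $w^\top\tilde Kw$ and $w'^\top\tilde Kw'$ tend to zero locally uniformly on $\Omega$.

Put $w_\pm=(w\pm w')/2$ and $\pi_\pm=\epsilon/\Phi+w_\pm^\top\tilde Kw_\pm$. By Lemma 3.2(b), these functions omit $(-\infty,0]$ wherever $|1+\epsilon u|>1$. In particular, they are positive at $u=3$. Their sum tends to zero, so $\pi_+(3)\to0$.

The principal square root of $\pi_+$ has positive real part and tends to zero at $u=3$. Harnack's inequality then gives $\pi_+\to0$ locally uniformly on $\Omega$. Hence $w^\top\tilde Kw'\to-h$. With $U=[w,w']/\sqrt2$, which has norm at most one,

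$$U^\top\tilde KU\longrightarrow\frac h2\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

By (i), there is $\tau>0$ such that $\tau^2+h^2/4$ has a zero in $\Omega$. By Hurwitz's theorem, $\det(\tau I+U^\top\tilde KU)$ eventually has a zero nearby. At that point $U^\top KU$ has the eigenvalue $-\tau\Phi/\epsilon\le-1$. This contradicts Lemma 3.2(b). ∎

**Theorem 5.3 (Determinant bound).** If $(G,H)$ is safe, then $I-H$ is invertible and

$$\big|\det\big((I-H)^{-1}G\big)\big|\le C_n.$$

If the pair also has speed $r$ on all quadratics with Hessian $Q\preceq S\preceq2Q$, then

$$r\le C_n(\det Q)^{1/n}.$$

*Proof.* Let $b_1,\dots,b_n$ be the eigenvalues of $B$, so that $|b_i|\le2$. Fix $\epsilon_0\in(0,1)$ and put $\beta_i=\max\{|b_i|,\epsilon_0\}$.

Sort the $\beta_i$ decreasingly, and cut the list wherever two neighbors have ratio greater than $4$. This produces clusters $1,\dots,m$ of sizes $n_1,\dots,n_m$. Let $\epsilon_j$ and $\epsilon_j'$ be the largest and smallest $\beta_i$ in cluster $j$. Then

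$$\epsilon_j'\ge4^{1-n}\epsilon_j,\qquad\epsilon_{j+1}<\epsilon_j'/4.$$

Each cluster is closed under conjugation, so its spectral projection $\Pi_j$ is real. Define

$$V_j=\{w:\Pi_iGw=0\text{ for }i<j\},\qquad V_j'=\{w':w'^\top\Pi_i=0\text{ for }i<j\}.$$

Both spaces have dimension $n_j+\dots+n_m$. Let the columns of $U_j$ and $U_j'$ be orthonormal bases of $V_j\cap V_{j+1}^\perp$ and $V_j'\cap(V_{j+1}')^\perp$.

Write $\Pi_j=X_jY_j^\top$, where both factors have $n_j$ columns. Concatenate the blocks into square matrices $U,U',X,Y$. Then $U$ and $U'$ are orthogonal, and $XY^\top=I$. In the factorization

$$U'^\top GU=(U'^\top X)(Y^\top GU),$$

the first factor is block upper triangular and the second is block lower triangular. Hence

$$|\det G|=\prod_{j=1}^m\big|\det(U_j'^\top\Pi_jGU_j)\big|.\tag{5.5}$$

Let $w$ and $w'$ be columns of $U_j$ and $U_j'$, and put $\phi=w'^\top Ww$. Lemma 5.2 applies with $\epsilon=\epsilon_j$. We have

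$$w'^\top\Pi_jGw=\frac1{2\pi i}\Big(\oint_{|s|=2\epsilon_j}-\oint_{|s|=\epsilon_j'/2}\Big)\phi(s)\,ds,$$

where the inner integral is omitted for $j=m$. On the outer circle, $|\phi|\le C_n$.

To bound $\phi$ on the inner circle, write $\phi(\epsilon_ju)=P(u)/\prod_i(u+b_i/\epsilon_j)$, with the product over clusters $j,\dots,m$. The polynomial $P$ is bounded by $3^nC_n$ on $|u|\le2$, by the maximum principle. On the inner circle, each factor of the denominator has modulus at least $4^{-n}$. So $|\phi|\le C_n$ there too.

It follows that $|w'^\top\Pi_jGw|\le C_n\epsilon_j$. Then (5.5) gives

$$|\det G|\le C_n\prod_j\epsilon_j^{n_j}\le C_n\prod_i\beta_i.$$

Letting $\epsilon_0\to0$ yields $0<|\det G|\le C_n|\det B|$, which is the first claim.

Finally, Lemma 3.3(a) gives $1/C_n\le|\det D|\le(C_0/r)^n\det Q$. ∎

**Remark 5.4.** Theorem 4.3 shows that both bounds in Theorem 5.3 are attained up to constants, the second for small multiples of any fixed $Q_0$.

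In the model case, Theorem 5.3 gives $r\le C_n\kappa^{-(1-k/n)}$. This matches Theorem 4.2 when $k$ divides $n$. It also excludes speed of order $\kappa^{-1/2}$ when $k<n/2$, while Theorem 4.2 achieves that speed when $k\ge n/2$.

### 5.3. A dimension-free bound for arbitrary pairs

The constant in Theorem 5.3 comes from compactness. At the price of a weaker exponent, we can remove both its dependence on $n$ and the safety assumption.

**Theorem 5.5.** Under Assumption 1, $r\le C\lambda_{k+1}^{1-4k/n}$. In particular, for $\mu\le\frac12$, no pair has speed greater than $C\mu$ on the $1$-smooth, $\mu$-strongly convex functions.

The proof uses the following lemma, proved in Appendix B.

**Lemma 5.6.** Let Assumption 1 hold. Let $\mathcal U\ne\{0\}$ be a subspace on which $\|Du\|\le\delta\|u\|$ and $\|Qu\|\le\delta\|u\|$. Put $b=\max\{\|Mu\|:u\in\mathcal U,\ \|u\|=1\}$. Then $\|M_{\mathcal U}\|\le C\sqrt\delta\,b$.

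*Proof of Theorem 5.5.* If $k=0$, apply Lemma 5.6 with $\mathcal U=\mathbb R^n$ to obtain $\delta\ge c$. If $n\le4k$, the bound is trivial. So assume $n>4k>0$.

Define

$$\mathcal U_0=\{u\in V:Mu\in V,\ Du\in V\},\qquad\mathcal U_j=\{u\in V:M_V^iu\in\mathcal U_0\text{ for }0\le i\le j\}.$$

Then $\dim\mathcal U_j\ge n-(2j+3)k$, and $M$ maps $\mathcal U_{j+1}\subseteq\mathcal U_j$ into $\mathcal U_j$.

Let $\ell\ge0$ be the largest integer with $(2\ell+3)k<n$. For $j\le\ell$, let $b_j$ be the norm of $M$ restricted to $\mathcal U_j$. By (5.1) and Lemma 5.6,

$$b_0\le\delta/r,\qquad b_{j+1}\le\|M_{\mathcal U_j}\|\le C\sqrt\delta\,b_j,\qquad b_\ell\ge1/C_0.$$

Thus $1/C_0\le(C\sqrt\delta)^\ell\,\delta/r$, which rearranges to $r\le C\mu^{1-2/(\ell+4)}$. Since $(2\ell+5)k\ge n$, we have $2/(\ell+4)\le4k/n$. ∎

## 6. Linear parametrizations and nonconvex guarantees

Two features of [2] each rule out the acceleration in Theorem 4.2.

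The first is the parametrization. Scalar pairs, pointwise pairs and periodic convolutional pairs are each diagonalized by one unitary matrix. The next result does not require that matrix to diagonalize $Q$.

**Proposition 6.1.** Let $0\prec Q\preceq\frac12I$. Suppose that one unitary matrix diagonalizes both $G$ and $H$, and that the pair has speed $r$ on $\mathcal F_{1,Q}$. Then $r\le C\lambda_n$.

*Proof.* We show that every eigenvalue $d$ of $D$ has $\operatorname{Re}d\ge c$. Since $D$ is normal, this gives $\langle u,Du\rangle\ge c$ for all real unit vectors $u$. Lemma 3.3(a), applied at an eigenvector of $Q$ for $\lambda_n$, then finishes the proof.

Let $v$ be a common unit eigenvector with $Dv=dv$, and write $\Lambda(z)v=\ell(z)v$. By Lemma 3.2(a), the roots $z_1,z_2$ of the quadratic $z(\ell(z)+\frac34)$ lie in the open unit disc. Since $\ell(1)=0$,

$$\ell(z)+\frac34=\frac34\,\frac{(z-z_1)(z-z_2)}{z(1-z_1)(1-z_2)}.$$

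Write $\frac{1+z_j}{1-z_j}=\xi_j+iy_j$, where $\xi_j>0$ and $|y_1|\ge|y_2|$. Differentiating at $z=1$ gives $\operatorname{Re}d=\frac38\xi$, where $\xi=\xi_1+\xi_2$. We may assume $\xi\le1$.

For $z=e^{i\omega}$ and $y=\cot(\omega/2)$, the identity becomes

$$\ell(z)+\frac34=\frac34\,\frac{(y-y_1+i\xi_1)(y-y_2+i\xi_2)}{1+y^2}.$$

Put $Y=1+|y_1|$. On the interval $|y-y_1|\le Y/100$ we have

$$|dy/d\omega|\le Y^2,\qquad1+y^2\ge Y^2/3,\qquad|y-y_2|\le3Y.$$

So this interval contains a point corresponding to some $z\ne1$ with $z^N=1$, where $N=\lceil100\pi Y\rceil$. At that point,

$$-\Lambda(z)v=(\tfrac34-\theta)v+e,\qquad\theta=\frac{3(y-y_1)(y-y_2)}{4(1+y^2)},$$

with $|\theta|\le\frac18$ and $\|e\|\le9\xi/Y$. Lemma 3.4 with $\eta=\frac18$ now forces $\xi\ge c$. ∎

The second feature is the strength of the guarantee, which in [2] covers nonconvex functions.

**Proposition 6.2.** Suppose that $\nabla f(x^t)\to0$ for every $f\in\mathcal F_1$ and every initial state. If the pair has speed $r$ on all quadratics with Hessian $Q\preceq S\preceq2Q$, then $r\le C\lambda_n$.

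*Proof.* Let $u$ be a unit eigenvector of $Q$ for $\lambda_n$. Put $\beta=\langle u,Du\rangle$ and $P=I-uu^\top$. If $2\pi|\beta|\le1$, then

$$f(x)=-\frac\beta{2\pi}\sin\big(2\pi\langle u,x\rangle\big)+\frac12\|P(x-Du)\|^2$$

belongs to $\mathcal F_1$. It satisfies $\nabla f(tu)=-Du$ for every integer $t$, so $x^t=tu$ solves (3.1).

By Theorem 5.3, $Du\ne0$, which contradicts the hypothesis. Hence $|\beta|>1/(2\pi)$. Lemma 3.3(a) gives $|\beta|\le C_0\lambda_n/r$. ∎

Thus the order $\mu/L$ of the linear rate in [2] cannot be improved by any fixed pair that keeps the nonconvex guarantee. This holds even when the objectives of interest are quadratics whose Hessian is known within a factor of two.

## 7. Conclusions

Fixed matrix parameters let heavy-ball transfer speed from well-measured directions to flat ones while remaining safe on convex objectives. A determinant bound limits this transfer. In the model case with $k\ge1$, the best cost is of order $\kappa^{1-1/\lceil n/k\rceil}$ among pairs with $G\succ0$. When $k$ divides $n$, the same is true among all safe pairs, with a constant depending on $n$. Any unbounded gain requires leaving the scalar, pointwise and periodic convolutional families, and giving up the nonconvex guarantee.

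Some questions remain open. When $k$ does not divide $n$, our bounds place the exponent for general safe pairs only between $1-k/n$ and $1-1/\lceil n/k\rceil$. We do not know whether the determinant bound holds with $C_n=C^n$. The results concern worst-case rates of fixed pairs, so they do not limit the gains from the iteration-dependent phase of a learned method. Finally, our pairs are built directly from $Q$ with unoptimized constants, and we do not show that greedy training finds them.

## Appendix A. Proofs for Section 3

*Proof of Lemma 3.4.* The claim is unchanged when $v$ and $e$ are multiplied by a common nonzero complex number. We may therefore assume that

$$y(\theta):=\operatorname{Re}(e^{i\theta}v)=v_1\cos\theta+v_2\sin\theta,\qquad v_1\perp v_2,\qquad\|v_1\|=1\ge\|v_2\|.$$

Then $\|v\|\le\sqrt2$, so $N\|e\|\le\eta/2$. Write $g(\theta)=\operatorname{Re}(e^{i\theta}e)=e_1\cos\theta+e_2\sin\theta$ and $\alpha_{ij}=\langle e_i,v_j\rangle$.

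Take $\zeta=e^{i\pi/(2N)}$. At the nodes $\theta_j=2\pi j/N+\pi/(2N)$, for $0\le j<N$, prescribe the points $y(\theta_j)$, the gradients $g(\theta_j)$, and the values $\chi(\theta_j)$, where

$$\chi(\theta)=\tfrac12\alpha_{11}\cos^2\theta+\alpha_{12}\cos\theta\sin\theta+\tfrac12\alpha_{22}\sin^2\theta.$$

Write two distinct nodes as $a\pm b$, and let $\Delta$ denote differences between them. The choice of nodes gives $|\sin a|\ge1/N$ and $|\sin b|\ge2/N$. Therefore

$$\|\Delta y\|\ge|\Delta\cos\theta|=2|\sin a\sin b|>0,\qquad\|\Delta g\|\le2|\sin b|\,\|e\|\le\tfrac\eta2\|\Delta y\|.$$

So the points are distinct, and the right side of (2.1) is at least $\frac3{16}\eta\|\Delta y\|^2$.

Expanding the left side of (2.1) gives

$$|\alpha_{12}-\alpha_{21}|\,|\sin a\cos b|\,|\Delta\cos\theta|\le\sqrt2\,\|e\|\cdot\frac N4\|\Delta y\|^2\le\frac{\sqrt2}8\eta\|\Delta y\|^2.$$

Since $\sqrt2/8<3/16$, the interpolant $\psi$ exists. ∎

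## Appendix B. Proofs for Section 5

*Proof of Lemma 5.6.* We use an elementary fact. Let $X,Y$ be real matrices such that $X^\top Y\succeq\tau I$ is symmetric, with $\tau>0$ and $\|Y\|^2\le\tau/4$. Then $S=Y(X^\top Y)^{-1}Y^\top$ satisfies

$$SX=Y,\qquad0\preceq S\preceq\tfrac14I.\tag{B.1}$$

Write $\|M_{\mathcal U}\|=20\beta b$, so that $\beta\le1/20$. Suppose for a contradiction that $\delta\le c_1\beta^2$, where $c_1$ is a sufficiently small absolute constant.

In each case below we choose $\theta\in[c\beta,\beta/40]$ and put $\tau=\theta\beta/2$. Then $(2\theta)^2\le\tau/4$, and $\delta/\tau$ is as small as we wish.

**Case 1.** Some unit vector $u\in\mathcal U$ has $\langle u,Mu\rangle\ge\beta b$.

Take the least $N\ge2$ such that $z=e^{2\pi i/N}$ satisfies $\theta:=|z-1|^2b\le\beta/40$. Minimality and $b\ge1/C_0$ give $\theta\ge c\beta$. The vector

$$y=\tfrac\theta bMu-Qu-\tfrac\tau2u$$

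satisfies $\langle u,y\rangle\ge\tau$ and $\|y\|\le2\theta$. With $S$ from (B.1),

$$-\Lambda(z)u=\big(Q+S+\tfrac\tau2I\big)u+e,\qquad e=-(1-z^{-1})Du.$$

Since $N\|e\|\le2\pi\delta$, Lemma 3.4 applies with $\eta=\tau/2$. This contradicts positive speed.

**Case 2.** Some unit vector $u\in\mathcal U$ has $\langle u,Mu\rangle\le-\beta b$.

Take $\theta=\beta/40$ and the real $z>1$ with $(z-2+z^{-1})b=\theta$. The vector $y=-(\Lambda(z)+Q)u$ lies within $2\delta$ of $-\frac\theta bMu$. Hence $\langle u,y\rangle\ge\tau$ and $\|y\|\le2\theta$. By (B.1), $(\Lambda(z)+Q+S)u=0$, which contradicts Lemma 3.2(a).

**Case 3.** The symmetric part of $M_{\mathcal U}$ has norm less than $\beta b$.

The antisymmetric part then has norm $ab$ with $a\ge19\beta$. So there is $X=[u_1,u_2]$, with orthonormal columns in $\mathcal U$, such that

$$\|X^\top MX/b-aJ\|\le\beta,\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

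Put $v=u_1+iu_2$ and $\theta=\beta/40$. For $|\varphi|\le\pi/6$, let $z$ be the solution with $|z|>1$ of

$$(z-2+z^{-1})b=i\theta e^{i\varphi}.$$

The right side is not real, so this solution is unique and continuous in $\varphi$.

Let the columns of $Y$ be the real and imaginary parts of $-(\Lambda(z)+Q)v$. Multiplying $v$ by $e^{i\phi}$ corresponds to multiplying $X$ on the right by $e^{\phi J}$. Hence $Y$ lies within $3\delta$ of $\frac\theta bMXe^{(\varphi-\pi/2)J}$. It follows that

$$\|Y\|\le2\theta,\qquad\|X^\top Y-\theta a\,e^{\varphi J}\|\le2\theta\beta.$$

The antisymmetric part of $X^\top Y$ is a multiple of $J$, and this multiple has opposite signs at $\varphi=\pm\pi/6$. At some intermediate $\varphi$, the matrix $X^\top Y$ is therefore symmetric, and

$$X^\top Y\succeq\theta\big(a\cos(\pi/6)-2\beta\big)I\succeq\tau I.$$

By (B.1), $(\Lambda(z)+Q+S)v=0$ with $|z|>1$. This again contradicts Lemma 3.2(a).

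Thus $\delta>c_1\beta^2$, which is the claim. ∎
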